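# One-Pass Simplex Estimation at the Minimax Rate without Uniform Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a $K$-dimensional simplex from $N$ independent points drawn inside it. For uniform samples, Li, Guo and Zeng showed that the global minimizer of a nonconvex surrogate risk reaches total-variation error $\epsilon$ with roughly $\epsilon^{-2}$ points, once $N$ exceeds a threshold $K^{O(K)}$. Their $O(K^2)$-memory algorithm has only a conditional guarantee. We give an algorithm that reads each point once, stores $O(K^2)$ numbers, performs $O(NK^2)$ operations, and reaches error $\epsilon$ from $O(K^2/\epsilon)$ points at any fixed confidence. This sample size is minimax optimal. The guarantee concerns the algorithm's actual output, and it needs no shape condition, warm start or further threshold on $N$. It also dispenses with uniform sampling: every point may have its own unknown density, provided that density is within a constant factor of the uniform one. The proof combines a streaming spectral search that tolerates the bias of the moments with a stochastic subgradient refinement that removes it.

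## 1. Introduction

Write $\mathbb S_K$ for the family of full-dimensional simplices in $\mathbb R^K$, and $\mathbb P_{\mathcal S}$ for the uniform law on $\mathcal S$. We observe random points $X_1,\dots,X_N$ of an unknown $\mathcal S_T\in\mathbb S_K$ and seek a simplex $\widehat{\mathcal S}$ with $D_{\rm TV}(\mathbb P_{\mathcal S_T},\mathbb P_{\widehat{\mathcal S}})\le\epsilon$, allowing failure probability $\zeta$. This is the basic model of linear unmixing, in which the vertices are pure sources and the observations are mixtures.

For i.i.d. uniform observations, Najafi et al. [18] proved that the smallest enclosing simplex succeeds with $O(\epsilon^{-1}[K^2\log(K/\epsilon)+\log(1/\zeta)])$ points. Computing that simplex is NP-hard in the worst case [20]. Anderson, Goyal and Rademacher [2] gave a polynomial-time moment method, with a sample bound of order at least $K^{22}$; see [21]. Li, Guo and Zeng [12] recently proposed DeepMVSA, which keeps $O(K^2)$ parameters and costs $O(NK^2)$ per pass. Their main result, Theorem 3.1 of [12], says that the minimizer of an associated surrogate risk succeeds with probability $1-\zeta-2/N$ when

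$$
N\ge\max\Big\{N_0(K),\ \frac{C(K,\underline\lambda,\bar\lambda)}{\epsilon^2}\Big[K^2\log\frac K\epsilon+\log\frac1\zeta\Big]\Big\},\qquad N_0(K)=K^{O(K)}. \tag{1}
$$

Here $\underline\lambda,\bar\lambda$ are isoperimetric constants of $\mathcal S_T$.

This leaves three gaps. First, (1) is far from the sample size of the smallest enclosing simplex, and [12] asks whether the minimax rate is attainable in polynomial time. Second, the low-memory algorithm is not known to compute the estimator in (1). Its own guarantee assumes an uncertified envelope event and a small optimization error, and uses about $\epsilon^{-6}$ points. Third, all these results assume exactly uniform mixing weights.

We close the three gaps with one algorithm.

1. **An unconditional guarantee at the minimax rate.** With $\Lambda=\log(e/\zeta)$, the output has error at most $\epsilon$ once
$$
N\ge C\,K(K+\Lambda)\,(\epsilon^{-1}+\Lambda) \tag{2}
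$$
(Theorem 3.1). This is $O(K^2/\epsilon)$ whenever $\Lambda=O(\min\{K,1/\epsilon\})$, and that order cannot be improved (Proposition 3.1).

2. **One pass, with memory the size of the answer.** The algorithm stores $O(K^2)$ numbers, data included, and its entire run costs $O(NK^2)$ operations (Theorem 3.2).

3. **Unknown and changing sampling densities.** Each $X_i$ may have an arbitrary density between $1/B$ and $B$ relative to $\mathbb P_{\mathcal S_T}$. The constant in (2) depends only on $B$.

To our knowledge, no earlier one-pass algorithm has a comparable guarantee, even for uniform samples. For $B>1$ we know of no earlier algorithm that runs in time polynomial in $K$ and $1/\epsilon$, even with unlimited memory.

**Related work.** The Gamma rescaling of Section 2 and the use of third moments come from [2]. They connect the uniform model to independent component analysis, for which see [3] and, in the streaming setting, [11]. Independence of the components fails when $B>1$. Deterministic conditions identify a simplex without uniformity [14, 15], but the corresponding estimators require volume minimization or facet enumeration. Density-ratio assumptions also appear in learning from positive examples [10], with an accessible reference law. Here the reference law is the unknown.

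Several of our ingredients are familiar. A hinge enclosure penalty is used in [4] and suggested in [12], and facets are fitted separately in [13]. Restarted stochastic gradient methods appear in [5, 8]. Our search combines random tensor contractions [17], the use of data points as seeds [1], and Oja's iteration [19], which we analyze as a matrix product following [6, 7].

**Organization.** Section 2 sets up the model. Section 3 describes the algorithm and states the guarantees, and Section 4 concludes. The proofs are in the supplement after the references, where items are numbered with the prefix S.

## 2. Preliminaries

Put $d=K+1$, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The Euclidean, Frobenius and operator norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The all-ones vector is $\mathbf 1$.

**Assumption 2.1 (Bounded sampling density).** The observations are independent. Each $X_i$ has a density $f_i$ with respect to $\mathbb P_{\mathcal S_T}$, and $1/B\le f_i\le B$. The bound $B\ge1$ is known, and the functions $f_i$ are not.

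The model of [12] is the case $B=1$. When $B>1$, the first three moments do not determine the simplex, since a small displacement can be offset by a small cubic perturbation of the density.

Let $\theta_1,\dots,\theta_d$ be the vertices of $\mathcal S_T$, let $a(x)$ be the barycentric coordinates of $x$, and let $M$ be the invertible matrix with columns $(\theta_k,1)$. For each observation, draw an independent $R_i\sim{\rm Gamma}(d,1)$ and form

$$
Y_i=R_i\,(X_i,1)=MU_i,\qquad U_i=R_i\,a(X_i).
$$

Let $P_0$, with expectation $\mathbb E_0$, be the law of $d$ independent standard exponential variables. Uniform sampling gives $U_i\sim P_0$ [2]. In general the law of $U_i$ is therefore *admissible*, meaning that its density with respect to $P_0$ lies in $[1/B,B]$.

A *form* is a linear function $y\mapsto w^\top y$. The algorithm stores $w$. We name the form by $q=M^\top w$, so that its value at an observation is $q^\top U$. The facets correspond to $q=e_1,\dots,e_d$, and the last coordinate of $Y$ is the known form $q=\mathbf 1$. Set

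$$
\|q\|^2=\mathbb E_0(q^\top U)^2=|q|^2+(\mathbf 1^\top q)^2 .
$$

**Definition 2.1 (Facet error).** Let ${\rm err}_k(q)=\|q-q_ke_k\|/q_k$ if $q_k>0$, and ${\rm err}_k(q)=\infty$ otherwise.

This error is invariant under positive scaling. It is at most $5\|q-e_k\|$ when $\|q-e_k\|\le1/2$.

As in [2], we count exact arithmetic operations on real numbers, including square roots. A standard Gaussian or exponential draw counts as one operation.

## 3. A one-pass estimator

Each step below reads a new block of the stream. Forms that are treated in parallel share the block. The tuning constants $C_0,L,t,C_1,s,\tau,\Gamma,m_\star,C_2$ depend only on $B$ and are fixed in the supplement, in that order. Put $r_0=t^3$.

### 3.1. Calibration of the dual space

Compute the sample mean and covariance of the first $n_0=\lceil C_0d(d+\Lambda)\Lambda\rceil$ vectors $Y_i$. Let $\hat\mu$ and $\hat\Sigma$ be the corresponding statistics of the $U_i$. For any stored forms we can then evaluate $\hat\mu^\top q$, $q^\top\hat\Sigma q'$ and

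$$
\|q\|_*^2=q^\top\hat\Sigma q+(\hat\mu^\top q)^2 .
$$

A form is *normalized* if $\|q\|_*=1$. Let $\widetilde Y$ denote $Y$ whitened by its sample second-moment matrix. We store forms in these coordinates. There $\|\cdot\|_*$ is the Euclidean norm, and the gradient of $q\mapsto q^\top U$ is $\widetilde Y$. All subgradient steps and projections use this geometry.

### 3.2. Empirical risk and local refinement

An *epoch at scale $r$* starts from a normalized form $q^1$ and uses the convex loss

$$
\ell(q;U)=\chi\,\big[(q^\top U)_-+r\,\omega\,q^\top U\big], \tag{3}
$$

where

$$
\chi=1\{|\widetilde Y|^2\le3L^2t^{-4}d\},\qquad \omega=\psi(U^\top q^1),\qquad \psi(x)=\min\{1,(1-x/t)_+\}.
$$

The hinge pushes the facet outward when it cuts off a point. The linear term pushes it inward and takes the place of a volume penalty.

The epoch makes $n$ projected subgradient steps, one per observation, on the ball $\mathcal B=\{q:\|q-q^1\|_*\le L^2r\}$. The step size is $\sqrt{r/(nd)}$. It returns the normalized average of the iterates $q^1,\dots,q^n$.

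To *refine to accuracy $\rho$*, put $J=\max\{0,\lceil\log_2(r_0/\rho)\rceil\}$ and run successive epochs with

$$
r_j=2^{-j}r_0,\qquad n_j=\lceil C_1(d+\Lambda+J-j)/r_j\rceil,\qquad 0\le j<J .
$$

### 3.3. Global search for the facets

We maintain a list of forms, initially empty. Let $\mathcal V$ be its span and $d-m$ its length. While $m>0$, we perform the following round.

**Propose, if $m>m_\star$.** Let the columns of $H$ be a $\hat\Sigma$-orthonormal basis of the $\hat\Sigma$-orthogonal complement of $\mathcal V$. Map each observation to $Z=H^\top(U-\hat\mu)\in\mathbb R^m$. Store $m$ such vectors as *seeds*. For every seed $z$, draw $u_0\sim N(0,I_m)$, and run

$$
u_i=\Big(I+\frac{A_i}{n}\Big)u_{i-1},\qquad A_i=(z^\top Z_i)(Z_iZ_i^\top-I)-zZ_i^\top-Z_iz^\top \tag{4}
$$

over the next $n=\lceil\Gamma^2m^2\rceil$ observations. With $u=u_n/|u_n|$, propose the form

$$
q=Hu+\frac{1-\hat\mu^\top Hu}{\hat\mu^\top\mathbf 1}\,\mathbf 1 . \tag{5}
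$$

**Propose, if $m\le m_\star$.** Draw a standard Gaussian form $u$ in the $\|\cdot\|_*$-orthogonal complement of $\mathcal V$. Starting at $u$, run projected subgradient descent for the loss $(q^\top U)_-+\tau q^\top U$ on

$$
\mathcal C=\{u+v:v\in\mathcal V,\ \|v\|_*\le2L\}.
$$

Use $n=\lceil\tau^{-4}d\rceil$ observations and step size $(nd)^{-1/2}$. Propose the average iterate.

**Test.** Normalize each proposal $q$ and read $\lceil C_2(d+\Lambda)\rceil$ observations. Writing $\hat P$ for their empirical law, accept $q$ if

$$
q^\top\hat\Sigma q\ge\frac1{4L^4},\qquad \hat P(0\le q^\top U\le s)\ge\frac{s}{4BL},\qquad \hat P(q^\top U<0)\le2s^2 . \tag{6}
$$

**Update.** Go through the accepted forms in order. Keep a form if its $\|\cdot\|_*$-distance from all listed and previously kept forms exceeds $1/(8L^2)$. Refine the kept forms to accuracy $\tau^2/\sqrt d$ and add them to the list.

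Once the list has $d$ members, refine them all to accuracy $\epsilon/(4d)$. If $w_1,\dots,w_d$ are their coefficients as functions of $Y$, output

$$
\widehat{\mathcal S}=\{x\in\mathbb R^K:w_k^\top(x,1)\ge0\text{ for all }k\}. \tag{7}
$$

If the stream runs out, the list overflows, a step is undefined, or (7) is not a simplex, output a fixed simplex.

### 3.4. Theoretical guarantees

**Theorem 3.1 (Sample complexity of the one-pass estimator).** *For every $B\ge1$ there is a constant $C_B$ with the following property. Let $K\ge1$, $\mathcal S_T\in\mathbb S_K$ and $\epsilon,\zeta\in(0,1)$, and put $\Lambda=\log(e/\zeta)$. Under Assumption 2.1, if*

$$
N\ge C_B\,K(K+\Lambda)\,(\epsilon^{-1}+\Lambda),
$$

*then the output satisfies $D_{\rm TV}(\mathbb P_{\mathcal S_T},\mathbb P_{\widehat{\mathcal S}})\le\epsilon$ with probability at least $1-\zeta$.*

For a direct comparison with (1), take $B=1$ and run the algorithm with $\zeta=1/N$. The hypothesis then holds whenever $N\ge CK^2\epsilon^{-1}\log(2K/\epsilon)$, with $C$ absolute. Our estimator thus meets the guarantee of [12, Theorem 3.1] at every confidence level.

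Two facts drive the proof. First, a bounded change of density moves the third-moment tensor by only $O_B(1)$ in Frobenius norm, regardless of the dimension. The spectral step (4) can therefore locate a constant fraction of the missing facets, until only $m_\star$ remain. These last facets are reached by a low-dimensional guess followed by convex optimization. Second, a form with error $r$ cuts off only an $O(r)$ fraction of the data. The subgradients of (3) then have second moment $O(dr)$, and $O(d/r)$ observations halve the error whatever the densities are.

**Theorem 3.2 (Computational complexity).** *The algorithm reads each observation at most once, stores $O(K^2)$ real numbers, and performs $O(NK^2)$ operations in total.*

A simplex has $K(K+1)$ parameters, so the memory has the same order as the output. To certify the sample size, we also record a lower bound obtained by a standard Fano argument.

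**Proposition 3.1 (Lower bound).** *There is an absolute $c>0$ such that the following holds for $K\ge31$, $\epsilon\le c$ and $N\le cK^2/\epsilon$. Under uniform sampling, every estimator has error greater than $\epsilon$ with probability at least $1/2$ for some $\mathcal S_T$.*

For $K<31$, the order $1/\epsilon$ is necessary by [12, Proposition 3.4(ii)]. The rate $K/N$, which [12] quotes from [21] as minimax, is a valid lower bound but is not attainable uniformly in $K$.

## 4. Conclusion

A simplex can be estimated at the minimax rate $K^2/N$ in one pass with $O(K^2)$ memory, even when the sampling density is unknown and changes along the stream. The result is theoretical, and we report no experiments. Our constants are large and grow rapidly with $B$. We do not treat additive noise or rounding error. For extremely small $\zeta$, the dependence on $\Lambda$ in (2) is worse than that of the smallest enclosing simplex.

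## References

1. A. Anandkumar, R. Ge and M. Janzamin. Analyzing tensor power method dynamics in overcomplete regime. *JMLR* 18, 2017.
2. J. Anderson, N. Goyal and L. Rademacher. Efficient learning of simplices. *COLT*, 2013.
3. A. Auddy and M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.
4. J. Bioucas-Dias. A variable splitting augmented Lagrangian approach to linear spectral unmixing. *WHISPERS*, 2009.
5. E. Hazan and S. Kale. Beyond the regret minimization barrier. *JMLR* 15, 2014.
6. D. Huang, J. Niles-Weed, J. Tropp and R. Ward. Matrix concentration for products. arXiv:2003.05437.
7. P. Jain, C. Jin, S. Kakade, P. Netrapalli and A. Sidford. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*, 2016.
8. A. Juditsky and Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems* 4, 2014.
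9. A. Kuchibhotla and A. Chakrabortty. Moving beyond sub-Gaussianity in high-dimensional statistics. *Information and Inference* 11, 2022.
10. J. Lee, A. Mehrotra and M. Zampetakis. Smoothed analysis of learning from positive samples. arXiv:2504.10428.
11. C. J. Li and M. Jordan. Stochastic approximation for online tensorial independent component analysis. arXiv:2012.14415.
12. J. Li, Y. Guo and Z. Zeng. Scalable minimum-volume simplex estimation with non-asymptotic analysis. arXiv:2609.25576.
13. C.-H. Lin, C.-Y. Chi, Y.-H. Wang and T.-H. Chan. A fast hyperplane-based minimum-volume enclosing simplex algorithm for blind hyperspectral unmixing. arXiv:1510.08917.
14. C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi and A. Ambikapathi. Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing. arXiv:1406.5273.
15. C.-H. Lin, R. Wu, W.-K. Ma, C.-Y. Chi and Y. Wang. Maximum volume inscribed ellipsoid. arXiv:1708.02883.
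16. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 2007.
17. T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.
18. A. Najafi, S. Ilchi, A. Saberi, S. Motahari, B. Khalaj and H. Rabiee. On statistical learning of simplices: unmixing problem revisited. *Ann. Statist.* 49, 2021.
19. E. Oja. Simplified neuron model as a principal component analyzer. *J. Math. Biol.* 15, 1982.
20. A. Packer. NP-hardness of largest contained and smallest containing simplices for V- and H-polytopes. *Discrete Comput. Geom.* 28, 2002.
21. S. Saberi, A. Najafi, A. Motahari and B. Khalaj. Fundamental limits of learning high-dimensional simplices in noisy regimes. arXiv:2506.10101.
22. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
23. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

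# Supplementary material

## S1. Proofs

Positive constants $c,C$ depend only on $B$ and may change between occurrences. In a proof that chooses a tuning constant, they do not depend on that constant.

For the analysis, extend the stream indefinitely by uniform samples. Each subroutine starts at a position determined by the past. Given the past, the unread $U_i$ are therefore independent with admissible laws. Lemmas S3–S10 are understood conditionally on the past and on the event of Lemma S2.

### S1.1. Standard tools

**(T1)** Bernstein's inequality gives $\|q^\top(U-\mathbf 1)\|_{L^p(P_0)}\le Cp|q|$ for $p\ge1$. Hence $\|q^\top U\|_{L^p}\le Cp\|q\|$ under any admissible law. Interpolating between $L^1$ and $L^4$ gives $\mathbb E_0|q^\top U|\ge c\|q\|$.

**(T2)** Let $\xi_i$ be independent and centered, with $\|\xi_i\|_{L^p}\le Cp^2$ for all $p\ge1$. Then $\|n^{-1}\sum_{i\le n}\xi_i\|_{L^p}\le C(\sqrt{p/n}+p^2/n)$. This is the moment form of [9, Theorem 3.1] with $\alpha=1/2$.

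**(T3)** A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ [16, Lemma 5.5]. Under $P_0$ this applies to $q^\top U$, with $\sigma=|q|$.

**(T4)** Projected subgradient descent with step $\eta$, convex losses $\ell_i$ and subgradients $\nabla_i$ satisfies, for every feasible $q^\circ$ [23],

$$
\sum_{i\le n}\big(\ell_i(q^i)-\ell_i(q^\circ)\big)\le\frac{\|q^1-q^\circ\|_*^2}{2\eta}+\frac\eta2\sum_{i\le n}|\nabla_i|^2 .
$$

**(T5)** Let $b>0$, and let $G$ be a function of the coordinates other than $U_k$. Since the density of $U_k$ is at most one,

$$
P_0(bU_k+G<0)\le\frac{\mathbb E_0G_-}{b},\qquad \mathbb E_0(bU_k+G)_-^j\le\frac{\mathbb E_0G_-^{j+1}}{(j+1)b}\quad(j=1,2).
$$

### S1.2. Moments and calibration

Write $O_F(1)$ for an array of Frobenius norm at most $C$. Put $T_0=2\sum_je_j^{\otimes3}$ and $[\nu,S]_{ijk}=\nu_iS_{jk}+\nu_jS_{ik}+\nu_kS_{ij}$. If $Z$ has mean $\nu$, covariance $S$ and third central moment $T$, then

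$$
\mathbb E\big(Z^{\otimes3}-[Z,I]\big)=T+[\nu,S-I]+\nu^{\otimes3}. \tag{S1}
$$

**Lemma S1 (Dimension-free moment bias).** *Let an admissible law have mean $\mu$, covariance $\Sigma$ and third central moment $T$. Then $B^{-1}I\preceq\Sigma\preceq BI$ and*

$$
|\mu-\mathbf 1|+\|\Sigma-I\|_F+\|T-T_0\|_F\le C .
$$

*Proof.* The first claim follows from ${\rm Var}(V)=\min_b\mathbb E(V-b)^2$. For the second, put $D=U-\mathbf 1$ and consider the families

$$
\{D_i\},\quad\{D_i^2-1\},\quad\{D_i^3-3D_i-2\},\quad\{D_iD_j\}_{i<j},
$$
$$
\{(D_i^2-1)D_j\}_{i<j},\quad\{(D_i^2-1)D_j\}_{i>j},\quad\{D_iD_jD_k\}_{i<j<k}.
$$

Under $P_0$, each member is a product of independent centered factors. Distinct members of one family involve distinct index sets. So each family is orthogonal in $L^2(P_0)$, and its members have bounded norms.

Apply Bessel's inequality to the density of the admissible law. In each family, the squared means under that law sum to at most $C$. Thus

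$$
|\mathbb ED|\le C,\qquad \mathbb EDD^\top=I+O_F(1),\qquad \mathbb E(D^{\otimes3}-[D,I])=T_0+O_F(1).
$$

The first two relations bound $\mu-\mathbf 1$ and $\Sigma-I$. Then (S1) bounds $T-T_0$. ∎

**Lemma S2 (Calibration).** *For suitable $C_0$ and $L\ge2$, the following hold with probability at least $1-\zeta/4$:*

$$
|\hat\mu-\mathbf 1|+\|\hat\Sigma-I\|_F\le C,\qquad \hat\Sigma\succeq L^{-2}I,\qquad \mathbf 1^\top\hat\mu\ge d/2,
$$

*and $L^{-1}\|q\|\le\|q\|_*\le L\|q\|$ for all $q$. In particular, $|\widetilde Y|\le L|U|$.*

*Proof.* The average law of the first $n_0$ vectors is admissible. Let $\mu,\Sigma$ be its mean and covariance, and put $S=n_0^{-1}\sum_i(U_i-\mu)(U_i-\mu)^\top-\Sigma$. Tool (T2) applies to every entry of $S$ and of $\hat\mu-\mu$.

Take $p=\Lambda+2$. By Minkowski's inequality in $L^{p/2}$, both $\|S\|_F$ and $\sqrt d\,|\hat\mu-\mu|$ have $L^p$ norm at most

$$
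Cd\big(\sqrt{p/n_0}+p^2/n_0\big)\le\frac1{4eB}
$$

when $C_0$ is large. Both are therefore at most $1/(4B)$, except with probability $2e^{-p}\le\zeta/4$.

On this event $\|\hat\Sigma-\Sigma\|_F\le1/(2B)$. The displayed claims follow from Lemma S1 and $\mathbf 1^\top\mu=d$. The norms are equivalent because $|(\hat\mu-\mathbf 1)^\top q|\le C|q|$. Finally, $|\widetilde Y|^2=U^\top(\hat\Sigma+\hat\mu\hat\mu^\top)^{-1}U$. ∎

From now on we require $r_0=t^3\le1/(32L^4)$.

**Lemma S3 (Separation).** *If $q$ is normalized and ${\rm err}_k(q)\le r\le r_0$, then $q_k\in[1/(2L),L]$ and $\|q-q_ke_k\|_*\le L^2r$. If also $q'$ is normalized and ${\rm err}_l(q')\le r_0$, then $\|q-q'\|_*\le1/(8L^2)$ when $k=l$, and $\|q-q'\|_*\ge1/(4L^2)$ otherwise.*

*Proof.* Since $\|e_k\|=\sqrt2$, we have $q_k\le\|q\|\le2q_k$. Norm equivalence gives the first two claims. In particular, $q$ is within $2L^2r_0$ of $e_k/\|e_k\|_*$, which settles the case $k=l$. If $k\ne l$, then $|q'_k|\le Lr_0$, so $\|q-q'\|_*\ge(q_k-Lr_0)/L\ge1/(4L^2)$. ∎

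### S1.3. From facet error to total variation

**Lemma S4.** *Suppose the forms in (7) can be ordered so that the $k$th has ${\rm err}_k\le r\le1/(4d)$. Then $\widehat{\mathcal S}$ is a simplex and $D_{\rm TV}(\mathbb P_{\mathcal S_T},\mathbb P_{\widehat{\mathcal S}})\le3rd$.*

*Proof.* Rescale the forms to be the rows of $I+\mathsf G$, where $\mathsf G$ has zero diagonal. Then $\|\mathsf G\|_F\le r\sqrt d\le1/4$, and each entry of $\mathsf G\mathbf 1$ has absolute value at most $r$.

The vector $y=(I+\mathsf G)^{-\top}\mathbf 1$ satisfies $|y-\mathbf 1|\le\frac43rd\le\frac13$, so its entries are positive. The matrix ${\rm diag}(y)(I+\mathsf G)$ preserves coordinate sums. In barycentric coordinates, it maps $\widehat{\mathcal S}$ onto the standard simplex. Hence $\widehat{\mathcal S}$ is a simplex, and

$$
\log\frac{{\rm Vol}(\widehat{\mathcal S})}{{\rm Vol}(\mathcal S_T)}=-\log\det(I+\mathsf G)-\sum_k\log y_k\le\|\mathsf G\|_F^2+y^\top\mathsf G\mathbf 1+|y-\mathbf 1|^2\le2rd .
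$$

Here we used ${\rm tr}\,\mathsf G=0$, the identity $\sum_k(y_k-1)=-y^\top\mathsf G\mathbf 1$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

By (T5) and a union bound, $\mathbb P_{\mathcal S_T}(\widehat{\mathcal S})\ge1-rd$. The total-variation distance is one minus the ratio of the intersection volume to the larger volume. It is therefore at most $1-(1-rd)e^{-2rd}\le3rd$. ∎

### S1.4. Refinement

**Lemma S5 (Growth of the hinge risk).** *Let $G$ be a function of $(U_j)_{j\ne k}$ with $\mathbb E_0|G|\le\bar b$. Let $0<b\le\bar b$ and $\lambda>0$. Let $\omega^\star\in[0,1]$ be a function of $U_k$, and put $\bar\omega=\mathbb E_0\omega^\star$. Under any admissible law,*

$$
\mathbb E\big[1\{U_k\le1\}(bU_k+G)_-+\lambda\omega^\star G\big]\ge\lambda\bar\omega\big(B^{-1}\mathbb E_0|G|-6B^3\bar b\,\lambda\bar\omega\big).
$$

*Proof.* Put $x=\mathbb E_0G_-\le\bar b$. Pass to $P_0$ and apply Jensen's inequality conditionally on $U_k$. The first term has mean at least

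$$
\frac1{eB}\int_0^1(x-\bar by)_+\,dy=\frac{x^2}{2eB\bar b}.
$$

By independence under $P_0$, the second term has mean at least

$$
\lambda\bar\omega(B^{-1}\mathbb E_0G_+-Bx)\ge\lambda\bar\omega(B^{-1}\mathbb E_0|G|-2Bx).
$$

Add the two bounds and minimize the quadratic in $x$. ∎

**Lemma S6 (Refinement).** *For suitable $t$ and $C_1$, the following holds. Starting from a normalized form with ${\rm err}_k\le r_0$, refinement to accuracy $\rho$ reads at most $C(d+\Lambda)/\rho$ observations. It returns a form with ${\rm err}_k\le\min(\rho,r_0)$, except with probability $e^{-2(d+\Lambda)}$.*

*Proof.* Consider one epoch with ${\rm err}_k(q^1)\le r\le t^3$. Put $q^\star=q^1_ke_k$, which lies in $\mathcal B$ by Lemma S3. Write $q\in\mathcal B$ as $q_ke_k+g$. Since $\|q-q^\star\|\le2L^3r$, we have

$$
q_k\in[1/(4L),2L],\qquad |q_k-q^1_k|+\|g\|\le Cr .
$$

*Population gap.* We claim that, for all $q\in\mathcal B$ and all admissible laws,

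$$
\mathbb E[\ell(q;U)-\ell(q^\star;U)]\ge c\,rt\|g\|-Cr^2t^2. \tag{S2}
$$

Put

$$
G=g^\top U,\quad h=(q-q^\star)^\top U,\quad\omega^\star=\psi(q^1_kU_k),\quad\Omega=\Big\{\sum_{j\ne k}U_j^2\le2t^{-4}d\Big\}.
$$

The loss difference equals $\chi(q^\top U)_-+r\chi\omega h$. By Lemma S2, $\chi=1$ whenever $|U|^2\le3t^{-4}d$. Markov's inequality thus bounds both $P_0(\chi=0)$ and $P_0(\Omega^c)$ by $t^4$. Moreover,

$$
\chi(q^\top U)_-\ge1\{U_k\le1\}(q_kU_k+G1_\Omega)_- .
$$

For the linear term, use the identity

$$
\chi\omega h-\omega^\star G1_\Omega=\chi(\omega-\omega^\star)h-(1-\chi)\omega^\star h+\omega^\star(q_k-q^1_k)U_k+\omega^\star G1_{\Omega^c}.
$$

Each term on the right has absolute mean at most $Crt^2$. For the first, $\psi$ is $1/t$-Lipschitz, so Cauchy–Schwarz gives $Cr^2/t\le Crt^2$. For the second and fourth, use Cauchy–Schwarz and the probability bounds above. For the third, $\omega^\star$ vanishes unless $U_k\le2Lt$.

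We also have $ct\le\mathbb E_0\omega^\star\le Ct$, and $\mathbb E_0|G1_\Omega|\ge c\|g\|-Crt^2$ by (T1). Lemma S5, applied to $G1_\Omega$ with $\lambda=r$, now gives (S2).

*Regret.* Put $W_i=\ell(q^i;U_i)-\ell(q^\star;U_i)$, where $U_i$ now denotes the $i$th observation of the epoch. Let $\iota_i=1\{U_i^\top q^i<0\}$. By (T5), $\iota_i$ has conditional mean at most $Cr$. A Chernoff bound gives $\sum_i\iota_i\le Cnr$, except with probability $e^{-nr}$. The squared subgradient norm is at most $3L^2t^{-4}d(r^2+\iota_i)$. So (T4) yields

$$
\sum_iW_i\le Ct^{-4}r^{3/2}\sqrt{nd}\le nr^2t^2, \tag{S3}
$$

provided $nr\ge Ct^{-12}d$.

*Deviation.* Let $\mathbb E_i$ denote expectation given the observations before the $i$th. Split $W_i=W_i'+W_i''$ into its hinge and linear parts. The hinge part is nonnegative, and $\mathbb E_i(W_i')^2\le Cr^3$ by (T5) and (T1). Hence $\mathbb E_ie^{-\lambda(W_i'-\mathbb E_iW_i')}\le e^{C\lambda^2r^3}$ for all $\lambda\ge0$. The linear part has conditional $L^p$ norms at most $Cpr^2$. By Cauchy–Schwarz,

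$$
\mathbb E_ie^{-\lambda(W_i-\mathbb E_iW_i)}\le e^{C\lambda^2r^3}\qquad(0\le\lambda\le c/r^2).
$$

Iterate this bound with $\lambda=ct^2/r$. It gives $\sum_i(\mathbb E_iW_i-W_i)\le nr^2t^2$, except with probability $e^{-ct^4nr}$.

*Conclusion.* Together with (S2) and (S3), this shows that $n^{-1}\sum_i\|q^i-q^i_ke_k\|\le Ctr$. By convexity, the average iterate has ${\rm err}_k\le Ctr$. Fix $t$ so small that this is at most $r/2$.

For large $C_1$, epoch $j$ then fails with probability at most $e^{-2(d+\Lambda+J-j)}$. Summing these probabilities, and summing the lengths $n_j$, proves the lemma. ∎

### S1.5. The test

**Lemma S7 (Recognizing a facet).** *For a sufficiently small $s$, put $\delta=s^2/B\le r_0$. For a given normalized $q$, the following hold except with probability $4e^{-2s^4C_2(d+\Lambda)}$:*

1. *if $\min_k{\rm err}_k(q)\le\delta$, then $q$ is accepted;*
2. *if $q$ is accepted, then $\min_k{\rm err}_k(q)\le r_0$.*

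*Proof.* Let $P$ be the average law of the test block, which is admissible. By Hoeffding's inequality, both frequencies in (6) are within $s^2$ of their $P$-probabilities, outside an event of the stated probability. Put $V=q^\top U$.

*Part 1.* Suppose ${\rm err}_k(q)\le\delta$. Lemma S3 gives $q^\top\hat\Sigma q\ge L^{-2}q_k^2\ge1/(4L^4)$. By (T5), $P(V<0)\le B\delta=s^2$. The distribution function of $U_k$ under $P_0$ is 1-Lipschitz, so

$$
P(0\le V\le s)\ge B^{-1}(1-e^{-s/L}-2\delta)\ge\frac s{4BL}+s^2
$$

for small $s$. Hence $q$ is accepted.

*Part 2.* For small $s$, acceptance implies

$$
c\le|q|\le L,\qquad P_0(0\le V\le s)\ge cs,\qquad P_0(V<0)\le Cs^2. \tag{S4}
$$

First, some $|q_k|$ exceeds $|q|/2$. Otherwise the coordinates split into two groups, each of norm at least $|q|/2$. Under $P_0$, $V$ is then a sum of two independent log-concave variables, whose densities are at most $2/|q|$ by (T3). These densities are unimodal, so they have total variation at most $4/|q|$. Their convolution is therefore $8/|q|^2$-Lipschitz. This gives $P_0(0\le V\le s)\le P_0(-s\le V<0)+Cs^2$, contradicting (S4) for small $s$.

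Second, this $q_k$ is positive. If it were negative, then conditionally on $U_k>s/|q_k|$ the variable $V$ would have the law of $V-s$. Thus $P_0(V<0)\ge e^{-s/|q_k|}P_0(V<s)\ge cs$, again a contradiction.

Finally, write $V=q_kU_k+G$ with $G=g^\top U$. Conditioning on $G$ gives

$$
P_0(0\le V\le s)\le\frac s{q_k}P_0(G\le s),\qquad P_0(V<0)\ge cs\,P_0(G<-s).
$$

By (S4), $P_0(|G|\le s)\ge c$ for small $s$. Then (T3) gives $|g|\le Cs$, and Chebyshev's inequality gives $|\mathbf 1^\top g|=|\mathbb E_0G|\le Cs$. So ${\rm err}_k(q)\le Cs\le r_0$. ∎

### S1.6. The proposals

Call the list *valid* if its members correspond to distinct indices $j\in\mathcal J$ and have ${\rm err}_j\le\min(r_0,\tau^2/\sqrt d)$. We take $\tau\le1/2$. After rescaling, the members are $e_j+g_j$ with $\|g_j\|\le\tau^2/\sqrt d$. For every $\gamma$ supported on $\mathcal J$,

$$
\Big\|\sum_{j\in\mathcal J}\gamma_j(e_j+g_j)-\gamma\Big\|\le\tau^2|\gamma|\le\tau^2\|\gamma\|. \tag{S5}
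$$

In particular, a valid list is linearly independent. Let $\mathcal I$ be the set of the $m$ missing indices. An index $k\in\mathcal I$ is *hit* if some proposal has ${\rm err}_k\le\delta$.

**Lemma S8 (Few missing facets).** *For a sufficiently small $\tau$, not depending on $m_\star$, the following holds. If the list is valid and $m\le m_\star$, each $k\in\mathcal I$ is hit with probability at least a positive constant depending only on $B$ and $m_\star$.*

*Proof.* Decompose $e_k=u^\circ+v^\circ$, with $v^\circ\in\mathcal V$ and $u^\circ$ in its $\|\cdot\|_*$-orthogonal complement. Both have $\|\cdot\|_*$-norm at most $2L$. The Gaussian guess satisfies $\|u-u^\circ\|_*\le\tau^2$ with probability bounded below in terms of $L,\tau,m_\star$. Condition on such a guess, and put $q^\circ=u+v^\circ\in\mathcal C$.

By (S5), each $q\in\mathcal C$ satisfies $\|q-e_k-\gamma\|\le C\tau^2$ for some $\gamma$ supported on $\mathcal J$ with $\|\gamma\|\le C$. For an admissible law, put $\Phi(q)=\mathbb E[(q^\top U)_-+\tau q^\top U]$. This function is $C$-Lipschitz in $\|\cdot\|$. Lemma S5 with $\omega^\star=1$, together with (T1), gives $\Phi(e_k+\gamma)-\Phi(e_k)\ge c\tau\|\gamma\|-C\tau^2$. Hence

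$$
\Phi(q)-\Phi(q^\circ)\ge c\tau\|q-e_k\|-C\tau^2\qquad(q\in\mathcal C).
$$

The subgradients have second moment at most $Cd$. By (T4), the expected regret against $q^\circ$ is at most $C\sqrt{nd}\le Cn\tau^2$. The average iterate $\bar q$ therefore has $\mathbb E\|\bar q-e_k\|\le C\tau$. With conditional probability at least $1/2$, we get ${\rm err}_k(\bar q)\le C\tau\le\delta$. ∎

The next lemma measures the noise in Oja's iteration against the whole spectrum of the mean factors. This avoids a logarithmic loss in the dimension. For an $m\times m$ matrix with singular values $\sigma_j$, put $\|F\|_{(p)}=(m^{-1}\sum_j\sigma_j^p)^{1/p}$, which is nondecreasing in $p$.

**Lemma S9 (Random products).** *Let $A_1,\dots,A_n$ be independent $m\times m$ matrices. Suppose $\|\mathbb EA_i\|_{\rm op}\le n/2$ and ${\rm Var}(x^\top A_iy)\le v|x|^2|y|^2$ for all $x,y$. Put*

$$
\Pi_i=(I+A_i/n)\cdots(I+A_1/n),\qquad F_i=I+\mathbb EA_i/n,\qquad\kappa_i=\|F_i\|_{(2n)}^2 .
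$$

*Then $\mathbb E\|\Pi_n-\mathbb E\Pi_n\|_F^2\le(e^{4mv/n}-1)\,m\prod_{i\le n}\kappa_i$.*

*Proof.* Let $F_{i,j}=F_i\cdots F_{j+1}$, with $F_{i,i}=\Pi_0=I$. Hölder's inequality for Schatten norms gives $\|F_{i,j}\|_F^2\le m\kappa_{j+1}\cdots\kappa_i$. By telescoping,

$$
\Pi_i-F_{i,0}=\frac1n\sum_{j\le i}F_{i,j}(A_j-\mathbb EA_j)\Pi_{j-1}.
$$

The summands are martingale differences. Applying the variance hypothesis to each row of $F_{i,j}$ and each column of $\Pi_{j-1}$, the $j$th summand has mean squared Frobenius norm at most $v\|F_{i,j}\|_F^2\,\mathbb E\|\Pi_{j-1}\|_F^2$.

Put $y_i=\mathbb E\|\Pi_i-F_{i,0}\|_F^2/(m\kappa_1\cdots\kappa_i)$. Then $\mathbb E\|\Pi_j\|_F^2\le m\kappa_1\cdots\kappa_j(1+y_j)$. Since $\kappa_j\ge1/4$,

$$
y_i\le\frac{4mv}{n^2}\sum_{0\le j<i}(1+y_j).
$$

Induction gives $1+y_i\le(1+4mv/n^2)^i$. ∎

**Lemma S10 (Many missing facets).** *For suitable $\Gamma$ and $m_\star$, the following holds. If the list is valid and $m>m_\star$, then each of at least $m/2$ indices in $\mathcal I$ is hit with probability at least a positive constant depending only on $B$.*

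*Proof.* The constant $\Gamma$ will be large. Choose $m_\star$ so that $\log m+\Gamma\le\sqrt m$ for all $m>m_\star$.

*Step 1: the reduced moments.* Index the coordinates of $\mathbb R^m$ by $\mathcal I$, and let $H_0:\mathbb R^{\mathcal I}\to\mathbb R^d$ be the coordinate embedding. From $H^\top\hat\Sigma H=I$ we get $\|H\|_{\rm op}\le L$. For $j\in\mathcal J$, orthogonality to the list gives

$$
e_j^\top H=-e_j^\top(\hat\Sigma-I)H-g_j^\top\hat\Sigma H .
$$

So the rows of $H$ in $\mathcal J$ form a matrix $H_{\mathcal J}=O_F(1)$. The remaining rows satisfy

$$
H_{\mathcal I}^\top H_{\mathcal I}=I-H^\top(\hat\Sigma-I)H-H_{\mathcal J}^\top H_{\mathcal J}=I+O_F(1).
$$

By polar decomposition and $|\sigma-1|\le|\sigma^2-1|$, there is an orthogonal $O$ with $HO=H_0+O_F(1)$. Replacing $H$ by $HO$ leaves the law of the proposals unchanged, because $u_0$ is Gaussian. We may thus assume $H=H_0+O_F(1)$.

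For a tensor $T$, let $T(H_1,H_2,H_3)$ denote the trilinear map $(x,y,w)\mapsto T(H_1x,H_2y,H_3w)$. We have

$$
\|T_0(H_1,H_2,H_3)\|_F\le2\|H_1\|_F\|H_2\|_{\rm op}\|H_3\|_{\rm op}.
$$

Changing one argument at a time gives $T_0(H,H,H)=T_0(H_0,H_0,H_0)+O_F(1)$. By Lemmas S1 and S2, each $Z_i$ has bounded mean, covariance $I+O_F(1)$, and third central moment $T_0(H,H,H)+O_F(1)$. The matrix $A_i$ is the contraction of $Z_i^{\otimes3}-[Z_i,I]$ with $z$. For fixed $z$, (S1) therefore gives

$$
\mathbb EA_i=2\,{\rm diag}(z)+\Delta_i(z,\cdot,\cdot),\qquad\|\Delta_i\|_F\le C, \tag{S6}
$$

where the tensors $\Delta_i$ do not depend on the seeds. By (T1) and Hölder's inequality, the variance hypothesis of Lemma S9 holds with $v=C|z|^2$.

*Step 2: a good seed.* Write a seed as $z=D_{\mathcal I}+\xi$, where

$$
D=U-\mathbf 1,\qquad \xi=(H-H_0)^\top D+H^\top(\mathbf 1-\hat\mu).
$$

Collect the remainders in one Euclidean vector,

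$$
\mathcal R=\big(\xi,\ n^{-1/2}\Delta_1(z,\cdot,\cdot),\dots,n^{-1/2}\Delta_n(z,\cdot,\cdot)\big).
$$

It is affine in $D$, say $\mathcal R=\mathcal R_0+\sum_{j=1}^dD_j\mathcal R_j$. Since $\mathbb E_0|\xi|^2\le C$ and $\mathbb E_0zz^\top\preceq CI$, we have $\sum_{j\ge0}|\mathcal R_j|^2=\mathbb E_0|\mathcal R|^2\le C$. Hence at least half of the indices $k\in\mathcal I$ satisfy

$$
|\mathcal R_k|^2+|(H-H_0)e_k|^2+(\hat\mu_k-1)^2\le C/m. \tag{S7}
$$

Fix such a $k$. Call a seed *good* if $U_k\in[\log m+\Gamma,\log m+\Gamma+1]$ and

$$
\sum_{j\in\mathcal I\setminus\{k\}}e^{4U_j}\le Cm^4,\qquad\sum_{j\in\mathcal I\setminus\{k\}}D_j^2\le Cm,\qquad|\mathcal R-D_k\mathcal R_k|\le C. \tag{S8}
$$

The conditions (S8) do not involve $U_k$, and for large $C$ they have joint $P_0$-probability at least $1/2$. For the last two, use Markov's inequality. For the first, all the $U_j$ in the sum are at most $\log(8m)$ with probability at least $7/8$, and the sum restricted to such terms has mean at most $m(8m)^3/3$.

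By admissibility, each seed is good with probability at least $ce^{-\Gamma}/m$. So one of the $m$ independent seeds is good with probability at least $ce^{-\Gamma}$. Condition on the seeds, and follow the run of the first good one.

For this seed $D_k\le\sqrt m$. Thus (S7) and (S8) give $|\mathcal R|\le C$ and $|z|^2\le Cm$. By (S6),

$$
F_i=F+\frac{\Xi_i}n,\qquad F=I+\frac2n{\rm diag}(D_{\mathcal I}),\qquad\frac1n\sum_ib_i^2\le C,\quad b_i=\|\Xi_i\|_F .
$$

*Step 3: the mean product.* Put $\phi=F_{kk}$, $\beta=\phi^n$ and $P_\perp=I-e_ke_k^\top$. By (S8), $D_k-D_j\ge\Gamma-C$ for all other $j\in\mathcal I$. Recall that $n\ge\Gamma^2m^2$. For large $\Gamma$ we obtain

$$
F\succeq\tfrac12I,\qquad1\le\phi\le2,\qquad\|P_\perp F\|_{\rm op}\le\phi\Big(1-\frac\Gamma{2n}\Big),\qquad\|\mathbb EA_i\|_{\rm op}\le\frac n2,
$$

and

$$
\beta\ge e^{2D_k-1}\ge cm^2e^{2\Gamma},\qquad\|P_\perp F^n\|_F^2\le Cm^4\le Ce^{-4\Gamma}\beta^2. \tag{S9}
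$$

Let $\bar\Pi_i=F_i\cdots F_1$. Then $\|\bar\Pi_i\|_{\rm op}\le\prod_{j\le i}(\phi+b_j/n)\le C\phi^i$. Also $\bar\Pi_i-F^i=n^{-1}\sum_{j\le i}F^{i-j}\Xi_j\bar\Pi_{j-1}$. By Cauchy–Schwarz,

$$
\|P_\perp(\bar\Pi_i-F^i)\|_F\le\frac{C\phi^i}n\sum_{j\le i}\Big(1-\frac\Gamma{2n}\Big)^{i-j}b_j\le\frac{C\phi^i}{\sqrt\Gamma}. \tag{S10}
$$

With (S9), this gives $\|P_\perp\bar\Pi_n\|_F\le C\beta/\sqrt\Gamma$.

Next put $x_i=\phi^{-i}(\bar\Pi_i)_{kk}$, so that $x_0=1$. Since $P_\perp F^ie_k=0$, the bound (S10) yields

$$
x_i=(1+\alpha_i)x_{i-1}+\alpha_i',\qquad|\alpha_i|\le\frac{b_i}n\le\frac12,\qquad|\alpha_i'|\le\frac{Cb_i}{n\sqrt\Gamma}.
$$

As $\sum_ib_i/n\le C$, all partial products of the factors $1+\alpha_i$ lie in $[c,C]$. Hence $x_n\ge c-C/\sqrt\Gamma$, and so $(\bar\Pi_n)_{kk}\ge c\beta$ for large $\Gamma$.

*Step 4: the random product.* We have $\|F_i\|_{(2n)}\le\|F\|_{(2n)}(1+2b_i/n)$ and $m\|F\|_{(2n)}^{2n}=\|F^n\|_F^2$. Therefore $m\prod_i\kappa_i\le C\|F^n\|_F^2\le C\beta^2$. Since $mv/n\le C/\Gamma^2$, Lemma S9 gives $\mathbb E\|\Pi_n-\bar\Pi_n\|_F^2\le C\beta^2/\Gamma^2$. Now write

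$$
u_n=(e_k^\top\bar\Pi_nu_0)\,e_k+\big[P_\perp\bar\Pi_nu_0+(\Pi_n-\bar\Pi_n)u_0\big].
$$

The first coefficient is a centered Gaussian with standard deviation at least $c\beta$. It exceeds $c\beta/2$ with probability at least $0.3$. The bracket has mean squared norm at most $C\beta^2/\Gamma$, so its norm is at most $C\beta/\sqrt\Gamma$ with probability at least $0.9$.

With probability at least $1/5$, we thus have $|u-e_k|\le C/\sqrt\Gamma$. Then $|Hu-e_k|\le C/\sqrt\Gamma$ by (S7) and $m\ge\Gamma^2$.

*Step 5: the mean correction.* Since $|\hat\mu|\le C\sqrt d$, (S7) gives $|1-\hat\mu^\top Hu|\le C\sqrt{d/\Gamma}$. Also $|\mathbf 1|/(\hat\mu^\top\mathbf 1)\le2/\sqrt d$. So the proposal (5) has $|q-e_k|\le C/\sqrt\Gamma$. By construction, $\hat\mu^\top(q-e_k)=1-\hat\mu_k$. It follows that

$$
\|q-e_k\|\le L\|q-e_k\|_*\le C/\sqrt\Gamma .
$$

For large $\Gamma$, this implies ${\rm err}_k(q)\le\delta$. ∎

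### S1.7. Proof of Theorem 3.1

Work on the event of Lemma S2. Say that an *error* occurs if a test violates a conclusion of Lemma S7, or if a refinement started with ${\rm err}_k\le r_0$ violates the conclusion of Lemma S6.

Suppose no error has occurred. Every accepted form then has ${\rm err}_k\le r_0$ for some $k$. By Lemma S3, the update keeps exactly one form for each new index among them. So the list stays valid, and every index that is hit is added.

*Number of rounds.* Let $m_j$ be the number of missing indices after $j$ rounds, redefined as zero once an error has occurred. Lemmas S8 and S10 give a constant $\varrho\in(0,1)$, depending on $B$ but not on $C_2$, such that

$$
\mathbb E[m_{j+1}\mid\text{past}]\le\varrho^2m_j .
$$

Hence $\mathbb E\sum_j\varrho^{-j}m_j\le d/(1-\varrho)$. By Markov's inequality, with probability at least $1-\zeta/4$,

$$
m_j\le d\min\{1,C\varrho^j/\zeta\}\qquad\text{for all }j.
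$$

On this event $\sum_jm_j\le Cd\Lambda$, and $m_j=0$ for all $j\ge j_\star=\lceil C(\log d+\Lambda)\rceil$.

*Probability of an error.* The first $j_\star$ rounds test at most $dj_\star$ forms. For large $C_2$, Lemma S7 bounds the probability of an error in these tests by $\zeta/4$.

At most $2d$ refinements are started before the first error: one per facet in the search, and one per facet at the end. By Lemma S6, they contribute at most $2d\,e^{-2(d+\Lambda)}\le\zeta/4$.

Including calibration, the search ends within $j_\star$ rounds and no error occurs, with probability at least $1-\zeta$. Lemma S4 with $r=\epsilon/(4d)$ then gives the claimed accuracy.

*Number of observations.* A round with $m$ missing indices reads at most $Cdm$ observations for its proposals. It reads at most $C(d+\Lambda)\sqrt d$ for its test and update. The total is therefore at most

$$
n_0+Cd^2\Lambda+C(d+\Lambda)\sqrt d\,(\log d+\Lambda)+\frac{Cd(d+\Lambda)}\epsilon\le Cd(d+\Lambda)(\Lambda+\epsilon^{-1}).
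$$

Since $d\le2K$, this is at most $N$ when $C_B$ is large. ∎

### S1.8. Proof of Theorem 3.2

The state consists of a bounded number of matrices of size at most $d\times d$. They hold the calibration statistics, the list, $H$, the seeds, the iterates, their running averages, the epoch centers and the test counters.

Lifting and whitening an observation, and computing $Z$, take $O(d^2)$ operations. At most $d$ runs proceed in parallel. A step of (4) costs $O(m)$, because $A_i$ is applied to a vector and never formed. A refinement step or a test step costs $O(d)$ per form. The single run on $\mathcal C$ costs $O(d^2)$ per step.

The remaining linear algebra and the pairwise comparisons cost $O(d^3)$ per round, as do the calibration factorization and the final conversion to vertices. Calibration and each completed round read at least $d$ observations. This work is therefore $O(Nd^2)$ in total. ∎

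### S1.9. Proof of Proposition 3.1

Constants are absolute in this proof. Put $h=\lfloor d/4\rfloor\ge8$. The Varshamov–Gilbert bound [22, Lemma 2.9] provides at least $2^{h^2/8}$ matrices $\Theta\in\{\pm1\}^{h\times h}$, any two of which differ in at least $h^2/8$ entries.

For $r\in(0,1]$, let $\mathsf G_\Theta$ be the $d\times d$ matrix whose block in rows $1,\dots,2h$ and columns $2h+1,\dots,4h$ is

$$
\frac r{\sqrt{2h}}\begin{pmatrix}\Theta&-\Theta\\-\Theta&\Theta\end{pmatrix},
$$

and whose other entries vanish. Its row and column sums are zero, its nonzero rows have norm $r$, and $\mathsf G_\Theta\mathsf G_{\Theta'}=0$.

The columns of $I+\mathsf G_\Theta$ span a simplex $\mathcal S_\Theta$ in the hyperplane $\{\mathbf 1^\top x=1\}\cong\mathbb R^K$. These simplices have equal volumes, since $\det(I+\mathsf G_\Theta)=1$. A uniform point of $\mathcal S_\Theta$ is $Y/\mathbf 1^\top Y$, where $Y=(I+\mathsf G_\Theta)U$ and $U\sim P_0$. It suffices to prove the bound when $Y$ itself is observed.

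*Separation.* Let $g_k$ be the rows of $\mathsf G_\Theta-\mathsf G_{\Theta'}$, and put $W=\sum_{k\le2h}(g_k^\top U)_-$. We have $(I+\mathsf G_{\Theta'})^{-1}(I+\mathsf G_\Theta)=I+\mathsf G_\Theta-\mathsf G_{\Theta'}$. Integrating out $U_1,\dots,U_{2h}$ therefore gives

$$
D_{\rm TV}(\mathbb P_{\mathcal S_\Theta},\mathbb P_{\mathcal S_{\Theta'}})=1-\mathbb E_0e^{-W}\ge\mathbb E_0W-\tfrac12\mathbb E_0W^2 .
$$

Here $|g_k|\le2r$ and $\sum_k|g_k|^2\ge hr^2$. Each $g_k^\top U$ is centered, so (T1) gives $\mathbb E_0W\ge c\sum_k|g_k|\ge chr$. Also $\mathbb E_0W^2\le(4hr)^2$. With $r=C\epsilon/h$ and $\epsilon$ small, all pairwise distances exceed $2\epsilon$.

*Information.* On its support, $Y$ has density $e^{-\mathbf 1^\top y}$. Compare this with the product probability density

$$
\prod_k\frac1{1+r}\exp\Big(-(y_k)_+-\frac{(y_k)_-}r\Big).
$$

By (T5), $\mathbb E(Y_k)_-\le r^2/2$. So the Kullback–Leibler divergence of the law of $Y$ from this reference is

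$$
d\log(1+r)+(1+1/r)\sum_k\mathbb E(Y_k)_-\le2dr\le C\epsilon .
$$

The mutual information between a uniformly chosen $\Theta$ and $N$ observations is thus at most $CN\epsilon$. An estimate with error at most $\epsilon$ identifies $\Theta$. By Fano's inequality, the average failure probability is at least

$$
1-\frac{CN\epsilon+\log2}{(h^2/8)\log2}\ge\frac12
$$

when $N\le cK^2/\epsilon$. ∎
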